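# MINIMUM-NORM INTERPOLATORS THAT EASILY FIT RANDOM LABELS ARE STABLE AT MOST SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that fits random labels cannot be uniformly stable. Zhang et al. (2017) therefore called for a weaker notion of stability that could be put to use. They also observed that, even for linear models, the norm of the fitted solution does not predict its test error.

We address both problems for minimum-norm interpolation on fixed features, under any distribution of bounded features and labels. Let $M$ be the squared norm per example needed to fit $N$ random labels. Averaged over the sample sizes up to $N$, one more training example changes a test prediction, read at resolution $\gamma$, by $O(\mathbb E\log(NM/\gamma)/\sqrt N)$. At polynomially small resolution, stability thus holds whenever $\mathbb E\log M=o(\sqrt N)$, and we prove that this threshold is sharp. For a fixed bounded Lipschitz loss of the clipped prediction, the squared errors of the leave-one-out formula sum to $O(\log N+\mathbb E\log M)$ over all these sample sizes. Independent test sets of the same sizes give order $\log N$.

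Full-batch gradient descent on the square loss is stable in the same averaged sense for any polynomial number of passes. In contrast, the maximum-margin classifier can be unstable at every sample size between $\sqrt N$ and $N$ while $M$ is only polynomial.

## 1 INTRODUCTION

Classical stability theory explains generalization by showing that no single training example matters much. A model that interpolates arbitrary labels seems to be beyond its reach, since every example dictates the prediction at its own input. This was one lesson of the randomization tests of Zhang et al. (2017).

Those authors found that the difficulty is already present in linear models. Started at zero, stochastic gradient descent on the square loss selects the interpolant of minimum norm. This solution can do well without regularization, yet in their MNIST experiment the model with the larger norm had half the error. Which property of the training set tells us how well such a model predicts?

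Much is now known when the features are Gaussian or satisfy similar concentration assumptions. We make no such assumption. Our bounds depend on the distribution only through the outcome of the randomization test.

### 1.1 OUR CONTRIBUTIONS

**Random labels and stability.** We measure the influence of a training example on predictions at other inputs. For minimum-norm interpolation, Theorem 1 says:

*If random labels can be fit with norm $\exp(o(\sqrt N))$, the model is stable at most sample sizes up to $N$.*

Stability is measured through a monotone Lipschitz function of the prediction, whose slope may be any power of $N$. The same theorem covers ridge regression under every bounded distribution. There the classical dependence $1/\lambda$ on the penalty becomes $\log(1/\lambda)/\sqrt N$ on average over sample sizes.

**The role of the norm.** The squared norm of the interpolant is a sum of costs, one per example. The sum is not predictive, but its terms are, once each is divided by the cost of a random label at the same input. These ratios are the familiar leave-one-out residuals. For bounded Lipschitz losses of the clipped prediction, Theorem 2 says:

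*If random labels can be fit with polynomial norm, leave-one-out matches a fresh test set up to a constant factor, in total squared error over sample sizes.*

The proof uses a notion weaker than hypothesis stability, which we call mutual stability. It characterizes the total error of leave-one-out for every symmetric learner.

**Many passes over the data.** Theorem 3 proves averaged stability for least-squares gradient descent stopped after any polynomial number of passes. It needs no assumption on conditioning.

**Limits.** Theorem 4 shows that the threshold $\exp(\sqrt N)$ is sharp. Theorem 5 shows that the maximum-margin classifier can be unstable even when random labels have polynomial norm.

Our positive results on stability concern fixed features, such as kernels, random convolutional networks and neural tangent features. They do not cover feature learning. They show that the test error can be read off the training set at most sample sizes, not that it is small.

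### 1.2 RELATED WORK

Hypothesis stability and its connection to leave-one-out are due to Rogers & Wagner (1978) and Devroye & Wagner (1979). Bousquet & Elisseeff (2002) prove uniform stability $O(1/\lambda)$ when $\lambda\|w\|^2$ is added to a sum of convex Lipschitz losses. The convex bound of Hardt et al. (2016) grows linearly with training time. Rangamani et al. (2020) bound the stability of kernel interpolation polynomially in the conditioning of the Gram matrix. Raginsky & Recht (2026) give deterministic generalization inequalities that cover maximum-margin classifiers.

Cross-validation is known to be consistent for ridge and ridgeless regression under random matrix assumptions (Patil et al., 2021; Misiakiewicz & Saeed, 2024), and for gradient descent under concentration assumptions (Patil et al., 2024). These guarantees apply to individual sample sizes. Ours are averaged, but hold for all bounded distributions. Bachmann et al. (2022) study the leave-one-out formula under label randomization. Gastpar et al. (2024a;b) show that tight generalization bounds can be impossible at a given sample size, and that sufficiently stable learners have them. Nachum et al. (2026) use the majority rule to prove limits on cross-validation.

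Several tools are borrowed. The telescoping of log-variances is the information-gain argument for Gaussian processes (Srinivas et al., 2010), and is related to correlation rounding (Raghavendra & Tan, 2012). The second-moment method on the cube follows Diakonikolas et al. (2014). Lemma 1 is a fixed-sample analogue of the Skorokhod isometry on Poisson space. Theorem 5 uses the folding map of Telgarsky (2016) and the classical idea of simulating circuits by linear constraints. The main new step is a reciprocity principle: two examples can strongly influence each other only if their residual features are strongly correlated.

## 2 EFFECTIVE CAPACITY AND STABILITY

Examples $z=(x,y)$ are drawn independently from a distribution on $\mathcal H\times[-1,1]$, where $\mathcal H$ is a Hilbert space and $\|x\|\le1$. Write $S_n$ for the first $n$ examples. Except in Section 4, we assume that the $N$ inputs of $S_N$ are almost surely linearly independent, so that every labeling can be fit.

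For a sample $S$ with Gram matrix $K$, the minimum-norm interpolant is $w_S=\sum_i\alpha_ix_i$, where $\alpha=K^{-1}y$. We write $f_S(x)=\langle w_S,x\rangle$ and $f_n=f_{S_n}$, with $f_0=0$.

### 2.1 FITTING RANDOM LABELS

Replace the labels of $S_N$ by independent random signs $\xi$. The interpolant then has squared norm $\xi^\top K^{-1}\xi$. Define

$$M=\frac1N\,\mathbb E_\xi\big[\xi^\top K^{-1}\xi\big]=\frac1N\operatorname{tr}K^{-1}\ge1,\qquad L_N=\mathbb E\log M .$$

A *link of resolution* $\gamma\in(0,1]$ is a nondecreasing $(1/\gamma)$-Lipschitz function $\varphi:\mathbb R\to[0,1]$. An example is the ramp $\min\{1,\max\{0,\frac12+t/\gamma\}\}$. For an independent test input $x$, let

$$\beta_n=\mathbb E\big|\varphi(f_n(x))-\varphi(f_{n-1}(x))\big| .$$

**Theorem 1.** *For every such distribution and every link of resolution $\gamma$,*

$$\frac1N\sum_{n=1}^N\beta_n\le 15\,\frac{L_N+\log(eN/\gamma)}{\sqrt N}.$$

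The proof is in Appendix A. It works for any fixed dataset presented in random order, and for any test input in the unit ball.

### 2.2 IMPLICATIONS

**Most sample sizes.** By Markov's inequality, $\beta_n$ is at most $1/\epsilon$ times this bound for all but $\epsilon N$ values of $n\le N$.

**Predicted labels.** Taking $\varphi$ to be the ramp gives

$$\Pr[\operatorname{sign}f_n(x)\ne\operatorname{sign}f_{n-1}(x)]\le2\beta_n+\Pr[|f_n(x)|\le\gamma/2].\tag{1}$$

Since $\gamma$ enters Theorem 1 logarithmically, it can be as small as $\exp(-N^{0.49})$.

**Weight decay.** Give each example a private coordinate of size $\sqrt\lambda$, and divide all features by $\sqrt{1+\lambda}$. Formally, a private coordinate is a kernel term $\lambda\mathbf 1[\tau=\tau']$, where each example carries an independent uniform tag $\tau$. Minimum-norm interpolation then becomes ridge regression, and $M\le1+1/\lambda$.

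**Corollary 1.** *Theorem 1 and Theorem 2 below hold for the minimizer of $\sum_i(\langle w,x_i\rangle-y_i)^2+\lambda\|w\|^2$, with $L_N$ replaced by $\log(1+1/\lambda)$ and $K$ by $K+\lambda I$. Linear independence is not required.*

## 3 THE ROLE OF THE NORM

Fix a loss $\ell(t,y)\in[0,1]$. Let $R_n=\mathbb E_z\ell(f_n(x),y)$ be the test loss of the model actually trained, which is a random variable. Its leave-one-out estimate is

$$\widehat R_n=\frac1n\sum_{i=1}^n\ell\big(f_{S_n\setminus i}(x_i),y_i\big),\qquad f_{S_n\setminus i}(x_i)=y_i-\frac{\alpha_i}{(K^{-1})_{ii}} .$$

For labels $\pm1$, this standard formula compares two randomization-test quantities. The numbers $y_i\alpha_i$ sum to $\|w_{S_n}\|^2$. Under random labels their expectations are $(K^{-1})_{ii}$. Example $i$ is a leave-one-out mistake exactly when $y_i\alpha_i\ge(K^{-1})_{ii}$, that is, when its true label costs at least as much as a random one.

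**Theorem 2.** *Suppose that $\ell(t,y)$ is $(1/\gamma)$-Lipschitz in $t$, with $\gamma\le1$, and is unchanged when $t$ is clipped to $[-1,1]$. Then*

$$\sum_{n=2}^N\mathbb E\big(\widehat R_n-R_n\big)^2\le\log N+4+\frac{16L_N}{\gamma^2}.$$

A fresh test set of size $n$ has squared error of order $1/n$ in general, and these errors sum to order $\log N$. Theorem 2 matches this when $\gamma$ is constant and $L_N=O(\log N)$. It gives vanishing average error for constant $\gamma$ whenever $L_N=o(N)$, which includes a range where Theorem 4 shows that hypothesis stability can fail.

The reason is that leave-one-out needs less than hypothesis stability. For a learner that is symmetric in its training examples, let $\ell_S(z)$ be its loss at $z$ after training on $S$. For independent examples $z,z'$, define the *mutual instability*

$$\Delta_n=\mathbb E\Big[\big(\ell_{S_n+z'}(z)-\ell_{S_n}(z)\big)\big(\ell_{S_n+z}(z')-\ell_{S_n}(z')\big)\Big].$$

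**Lemma 1.** *For every symmetric learner and every loss with values in $[0,1]$,*

$$\Big|\sum_{n=2}^N\mathbb E(\widehat R_n-R_n)^2-\sum_{n=0}^{N-2}\Delta_n\Big|\le\log N+4 .$$

Both statements are proved in Appendix B. For the zero-one loss, Lemma 1, Theorem 1 and (1) bound the average squared error by $O((L_N+\log(eN/\gamma))/\sqrt N)$ plus the average of $\Pr[|f_n(x)|\le\gamma/2]$.

## 4 FINITE TRAINING TIME

Now let $f_n$ be the result of $t$ steps of gradient descent on $\frac12\sum_{i\le n}(\langle w,x_i\rangle-y_i)^2$. We start at zero and use the same step size $\eta\le1/N$ and the same $t$ for all $n\le N$. Each step is one pass over the data. Bounds proportional to $\eta t$ become vacuous after about $1/\eta$ passes.

**Theorem 3.** *For every $a>0$ there is a constant $C_a$ with the following property. For every distribution with $\|x\|\le1$ and $|y|\le1$ on a separable Hilbert space, every $t\le N^a$, and every link of resolution $\gamma\ge N^{-a}$,*

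$$\frac1N\sum_{n=1}^N\beta_n\le C_aN^{-1/15}.$$

For binary labels and the ramp loss, Lemma 1 then shows that leave-one-out has average squared error $O_a(N^{-1/15})$. The proof, in Appendix C, shows that within a short window of sample sizes the prediction is nearly a low-degree polynomial of the set of included examples. We have not optimized the exponent.

## 5 LIMITS OF STABILITY: TWO EXAMPLES

The factor $1/\sqrt N$ in Theorem 1 is necessary. With one shared and one private coordinate of equal size, $M\le2$ and $f_n(x)=\sum_iy_i/(n+1)$. For random labels and the ramp with $\gamma=1/N$, this gives $\beta_n\ge c/\sqrt n$. The threshold on $L_N$ is necessary as well.

**Theorem 4.** *For every large $N$ there is a distribution with labels $\pm1$ and $L_N=O(\sqrt N)$ for which the following holds whenever $N^{2/3}\le n\le N$. With probability at least $1/13$, the minimum-norm predictions $f_{n-1}(x)$ and $f_n(x)$ have opposite signs and absolute values at least $1$.*

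Gradient descent on the logistic loss converges in direction to the maximum-margin solution (Soudry et al., 2018), which minimizes $\|w\|$ subject to $y_i\langle w,x_i\rangle\ge1$. Replacing equalities by inequalities destroys the conclusion of Theorem 1.

**Theorem 5.** *There is a constant $c$ such that, for every large $N$, some distribution with labels $\pm1$ and $M\le N^c$ almost surely has the following property whenever $\sqrt N\le n\le N$. With probability at least $1/10$, the maximum-margin predictions at $x$ from $S_{n-1}$ and from $S_n$ have opposite signs and absolute values at least $N^{-c}$.*

The proofs are in Appendices D and E. On the distribution of Theorem 5, least-squares interpolation is stable at most sample sizes by Theorem 1.

## 6 CONCLUSION

For least squares on fixed features, the experiment that rules out uniform stability also supplies its replacement. The norm needed to fit random labels controls the averaged hypothesis stability through its logarithm, and the individual terms of that norm turn the true-label solution into an estimate of test error. Theorem 5 shows that any extension to other losses needs further assumptions. We do not know whether leave-one-out remains accurate for maximum-margin classifiers with polynomial $M$, or whether the dependence on $L_N$ in Theorem 2 is optimal.

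## REFERENCES

- G. Bachmann, T. Hofmann, A. Lucchi. Generalization through the lens of leave-one-out error. ICLR, 2022.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- L. Devroye, T. Wagner. Distribution-free performance bounds for potential function rules. IEEE Trans. Inf. Theory, 1979.
- I. Diakonikolas, P. Raghavendra, R. Servedio, L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. SIAM J. Comput., 2014.
- M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. ICLR, 2024a.
- M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024b.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. Computational Complexity, 2014.
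- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. Preprint, 2024.
- I. Nachum, R. Urbanke, T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.
- P. Patil, Y. Wei, A. Rinaldo, R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. AISTATS, 2021.
- P. Patil, Y. Wu, R. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. AISTATS, 2024.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- M. Raginsky, B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.
- A. Rangamani, L. Rosasco, T. Poggio. For interpolating kernel machines, minimizing the norm of the ERM solution minimizes stability. Preprint, 2020.
- W. Rogers, T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. Ann. Statist., 1978.
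- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## A PROOF OF THEOREM 1

Fix the $N$ training examples and the test input $x$. Let $w$ interpolate all $N$ examples with minimum norm. Then $\|w\|^2\le N\operatorname{tr}K^{-1}=W^2$, where $W=N\sqrt M$. For $A\subseteq[N]$, let $\Pi_A$ project onto the span of $\{x_i:i\in A\}$, so that $f_A(x)=\langle\Pi_Aw,x\rangle$.

For $i\notin A$, write $x_i-\Pi_Ax_i=\sigma_i^Ae_i^A$, with $e_i^A$ a unit vector and $\sigma_i^A>0$. Put

$$q_i^A=(u_i^A,v_i^A)=\big(\langle w,e_i^A\rangle,\langle x,e_i^A\rangle\big),\qquad\rho_{ij}^A=\langle e_i^A,e_j^A\rangle .$$

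For distinct $i,j\notin A$ and $\rho=\rho_{ij}^A$, Gram–Schmidt gives

$$f_{A+i}(x)-f_A(x)=u_i^Av_i^A,\qquad(\sigma_i^{A+j})^2=(1-\rho^2)(\sigma_i^A)^2,\qquad q_i^{A+j}=\frac{q_i^A-\rho q_j^A}{\sqrt{1-\rho^2}}.\tag{2}$$

Under $\mathbb E_p$, each index belongs to $A$ independently with probability $p$. For a set function $G$, let $D_jG(A)=G(A\cup\{j\})-G(A\setminus\{j\})$. Then $\frac d{dp}\mathbb E_pG=\sum_j\mathbb E_pD_jG$.

**Lemma 2.** *Let $r(p)=\sum_{i\ne j}\mathbb E_p(\rho_{ij}^{A\setminus\{i,j\}})^2$. Then $\int_0^1r(p)\,dp\le N\log M$.*

*Proof.* Apply the derivative formula to $G_i(A)=-2\log\sigma_i^{A\setminus\{i\}}$. By (2), $D_jG_i=-\log(1-\rho_{ij}^2)\ge\rho_{ij}^2$. Also $G_i(\emptyset)\ge0$ and $G_i([N])=\log(K^{-1})_{ii}$. Integrate, sum over $i$, and use concavity of the logarithm. □

We sort the increments $uv$ by the ratio of their two factors. For an integer $b$, define

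$$g_b(u,v)=\operatorname{sign}(uv)\max\big\{0,\,1-\big|\log|u/v|-b\big|\big\},$$

with $g_b=0$ if $uv=0$. At most two of these are nonzero at any point, and they sum to $\operatorname{sign}(uv)$. The next lemma is the reciprocity principle.

**Lemma 3.** *For $q,q'\in\mathbb R^2$ and $|\rho|<1$,*

$$\sum_b\big|g_b(q-\rho q')-g_b(q)\big|\,\big|g_b(q'-\rho q)-g_b(q')\big|\le100\rho^2 .$$

*Proof.* The first factor is nonzero for at most four values of $b$, so it suffices to bound each term by $25\rho^2$. Since $g_b(u,v)=g_0(e^{-b}u,v)$, a linear change of coordinates reduces this to $b=0$. If $q$ or $q'$ is zero, one factor vanishes.

The function $g_0$ depends only on the angle of its argument, and is $(e+1/e)$-Lipschitz in that angle. If $\|h\|<\|q\|$, the angle between $q$ and $q+h$ is at most $\frac\pi2\|h\|/\|q\|$. Together with $|g_0|\le1$, this gives $|g_0(q+h)-g_0(q)|\le5\|h\|/\|q\|$ for all $h$. The two factors are thus at most $5|\rho|\|q'\|/\|q\|$ and $5|\rho|\|q\|/\|q'\|$. □

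*Proof of Theorem 1.* Put $F(A)=\varphi(f_A(x))$. Generate a random order by independent uniform arrival times in $[0,1]$. The expected total movement of $F$ along this order is

$$V=\int_0^1\sum_i\mathbb E_p|D_iF|\,dp .$$

Let $\Lambda=\log(eNM/\gamma)$. It suffices to show $V\le15\Lambda\sqrt N$, since averaging over the data and $x$ then gives the theorem.

Set $\kappa=\gamma/N$. If $|u_iv_i|<\kappa$, then $|D_iF|\le1/N$. Otherwise $\kappa\le|u_i/v_i|\le W^2/\kappa$, because $|u_i|\le W$ and $|v_i|\le1$. Let $B$ be the set of integers in $[\log\kappa-1,\log(W^2/\kappa)+1]$. Then $|B|\le4\Lambda$.

Write $G_{b,i}(A)=g_b(q_i^{A\setminus\{i\}})$. As $\varphi$ is nondecreasing, $G_{b,i}D_iF\ge0$ for every $b$. Therefore

$$\sum_i|D_iF|\le1+\sum_{b\in B}\sum_iG_{b,i}D_iF .\tag{3}$$

Let $\nu=p(1-p)$ and $Y_b=\sum_i(\mathbf 1[i\in A]-p)G_{b,i}$. The function $G_{b,i}$ does not depend on whether $i\in A$. Hence $\mathbb E_pY_b=0$, and

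$$\nu\sum_i\mathbb E_p[G_{b,i}D_iF]=\mathbb E_p\big[(F-\tfrac12)Y_b\big]\le\tfrac12\sqrt{\mathbb E_pY_b^2}.$$

Expanding the square, and conditioning each cross term on $A\setminus\{i,j\}$, gives

$$\mathbb E_pY_b^2=\nu\sum_i\mathbb E_pG_{b,i}^2+\nu^2\sum_{i\ne j}\mathbb E_p[D_jG_{b,i}\,D_iG_{b,j}].$$

The functions $g_b$ are invariant under scaling, so (2) and Lemma 3 apply to the cross terms. Thus $\sum_b\mathbb E_pY_b^2\le\nu N+100\nu^2r(p)$. By (3) and Cauchy–Schwarz over $b$,

$$\sum_i\mathbb E_p|D_iF|\le1+\tfrac12\sqrt{|B|}\Big(\sqrt{N/\nu}+10\sqrt{r(p)}\Big).$$

Now $\int_0^1\nu^{-1/2}dp=\pi$. By Lemma 2 and Jensen's inequality,

$$V\le1+\sqrt{\Lambda N}\big(\pi+10\sqrt{\log M}\big)\le15\Lambda\sqrt N.\qquad\square$$

## B PROOF OF THEOREM 2

*Proof of Lemma 1.* With $S=S_n$, define three numbers in $[0,1]$:

$$a_n=\mathbb E\,\ell_S(z)\ell_S(z'),\qquad b_n=\mathbb E\,\ell_{S+z'}(z)\ell_S(z'),\qquad c_n=\mathbb E\,\ell_{S+z'}(z)\ell_{S+z}(z').$$

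Then $\Delta_n=c_n-2b_n+a_n$. By symmetry,

$$\mathbb ER_n^2=a_n,\qquad\mathbb E\widehat R_nR_n=b_{n-1},\qquad|\mathbb E\widehat R_n^2-c_{n-2}|\le1/n .$$

Up to an error of $\sum_{n=2}^N1/n\le\log N$, the total squared error is therefore

$$\sum_{n=2}^N(c_{n-2}-2b_{n-1}+a_n)=\sum_{n=0}^{N-2}\Delta_n+2b_0-2b_{N-1}+a_{N-1}+a_N-a_0-a_1 .$$

The last six terms sum to a number in $[-4,4]$. □

*Proof of Theorem 2.* Assume $L_N<\infty$. Fix $S=S_n$, with $n\le N-2$, and two further examples $z,z'$. Let $\sigma,\sigma'$ be the distances of their inputs from the span of $S$. Let $\rho_n$ be the inner product of the corresponding unit residual vectors. Put $r=y-f_S(x)$ and $r'=y'-f_S(x')$.

By (2), adding $z'$ changes $r$ by $h=-\rho_n(\sigma/\sigma')r'$. Adding $z$ changes $r'$ by $h'=-\rho_n(\sigma'/\sigma)r$. Hence

$$hh'=\rho_n^2\,rr'.$$

As a function $\psi$ of the residual, the loss is $(1/\gamma)$-Lipschitz and constant on each of $(-\infty,-2]$ and $[2,\infty)$. For $r\ne0$ we claim

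$$|\psi(r+h)-\psi(r)|\le\frac{4|h|}{\gamma|r|}.$$

If $|r|\le4$, this is the Lipschitz bound. If $|r|>4$ and $|h|\le|r|/2$, the left side is zero. In the remaining case the right side exceeds one.

If $r$ or $r'$ vanishes, then so does $h'$ or $h$. In every case the product of the two changes in loss is at most $16\rho_n^2/\gamma^2$. So $\Delta_n\le16\,\mathbb E\rho_n^2/\gamma^2$.

Let $H_n=-2\,\mathbb E\log\operatorname{dist}(x,\operatorname{span}S_n)$. By (2), $H_{n+1}-H_n\ge\mathbb E\rho_n^2$. Also $H_0\ge0$. For the Gram matrix $K$ of $S_N$, symmetry and Jensen's inequality give $H_{N-1}=\mathbb E\log(K^{-1})_{11}\le L_N$. Thus $\sum_{n\le N-2}\mathbb E\rho_n^2\le L_N$, and Lemma 1 finishes the proof. □

## C PROOF OF THEOREM 3

We use the following result of Kane (2014). For each $m$ there is $C_m$ such that, for every real polynomial $P$ of degree at most $m$ on $\{0,1\}^T$ with $T\ge3$, the average sensitivity of $\mathbf 1[P>0]$ is at most $C_m\sqrt T(\log T)^{C_m}$. Average sensitivity is the expected number of coordinates whose flip changes the value at a uniform point.

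Below, $c$ and $C$ are positive absolute constants, and $N$ is large in terms of $a$.

**A contour formula.** Multiply all features by $\sqrt\eta$, so that the step size is one and $\|x\|^2\le1/N$. For $|S|\le N$, the operator $\Sigma_S=\sum_{i\in S}x_ix_i^\top$ has spectrum in $[0,1]$. Put $b_S=\sum_{i\in S}y_ix_i$ and $p(\zeta)=\sum_{s<t}(1-\zeta)^s$. Then

$$f_S(x)=x^\top p(\Sigma_S)b_S=-\frac1{2\pi\mathrm i}\oint_\Gamma p(\zeta)\,x^\top(\Sigma_S-\zeta)^{-1}b_S\,d\zeta,$$

where $\Gamma$ is the triangle with vertices $-1/t$ and $(3\pm\mathrm i)/2$. On $\Gamma$ we have $|1-\zeta|\le1+1/t$, so $|p|\le et$. The slanted sides have slope at least $1/5$ in absolute value. Consequently

$$|\zeta|\ge c/t,\qquad|\lambda-\zeta|\ge c(\lambda+|\zeta|)\quad\text{for }\zeta\in\Gamma,\ \lambda\in[0,1].\tag{4}$$

Let $T=\lceil N^{1/7}\rceil$ and $\delta=N^{-1/5}$. Choose a net of $C\delta^{-1}\log(2t)$ points of $\Gamma$ such that each $\zeta\in\Gamma$ has a net point $\zeta_0$ with $|\zeta-\zeta_0|\le\delta|\zeta_0|$.

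**Fresh examples rarely interact.** Fix $S=S_n$, with $n\le N-T$, and write $\Sigma=\Sigma_S$. For a net point $\zeta_0$ and $\mu=|\zeta_0|$, define

$$d(x)=1+x^\top(\Sigma+\mu)^{-1}x,\qquad e(x)=\frac{(\Sigma+\mu)^{-1/2}x}{\sqrt{d(x)}},\qquad U(\zeta)=(\Sigma+\mu)(\Sigma-\zeta)^{-1}.$$

By Sherman–Morrison, adding $x'$ to $S$ multiplies $d(x)$ by $1-\langle e(x),e(x')\rangle^2$. Since $1\le d\le1+1/\mu$, telescoping gives

$$\sum_n\mathbb E\langle e(x),e(x')\rangle^2\le\log(1+1/\mu)\le C\log(2t).$$

By (4), $\|U(\zeta_0)\|\le C$, and $\|U(\zeta)-U(\zeta_0)\|\le C\delta$ when $|\zeta-\zeta_0|\le\delta\mu$. Conditionally on $S$, put $E=\mathbb E\,e(x)e(x)^\top$ and $U=U(\zeta_0)$. Then

$$\mathbb E|e(x)^\top Ue(x')|^2=\operatorname{tr}(UEU^*E)\le C\operatorname{tr}E^2=C\,\mathbb E\langle e(x),e(x')\rangle^2 .$$

Draw a window of $T$ fresh examples, indexed by $[T]$. Call it good if $|e(x_i)^\top U(\zeta_0)e(x_j)|\le\delta$ for all $i\ne j$ and all net points. By Markov's inequality and a union bound, the probabilities of a bad window sum over $n$ to at most

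$$CT^2\delta^{-3}\log^2(2t).\tag{5}$$

**Good windows give low degree.** Let $G=(\Sigma-\zeta)^{-1}$ and $Q_{ij}=x_i^\top Gx_j$. For $A\subseteq[T]$, the Woodbury identity gives

$$x^\top(\Sigma_{S+A}-\zeta)^{-1}b_{S+A}=x^\top Gb_S+\sum_{i,j\in A}(x^\top Gx_i)\big[(I+Q_{AA})^{-1}\big]_{ij}\big(y_j-x_j^\top Gb_S\big).\tag{6}$$

Define $d$ using the net point assigned to $\zeta$. On a good window, $|Q_{ij}|\le C\delta\sqrt{d(x_i)d(x_j)}$ for $i\ne j$. We also have $|1+Q_{ii}|\ge c\,d(x_i)$, for the following reasons.

- On a slanted side, the numbers $1$ and $1/(\lambda-\zeta)$, for $\lambda\ge0$, lie in one sector of opening at most $\pi-c$. Any positive combination of them has modulus at least $c$ times the same combination of their moduli. Moreover $|\lambda-\zeta|\le2(\lambda+\mu)$.
- On the vertical side, $|Q_{ii}|\le2/N$ and $d(x_i)\le2$.

Expand $(I+Q_{AA})^{-1}$ in a Neumann series around its diagonal, and keep $m$ terms. After normalizing row and column $i$ by $\sqrt{d(x_i)}\ge1$, the bounds above show that the remainder has norm at most $C(CT\delta)^m$. The retained terms make (6) a polynomial of degree at most $m$ in the indicators of $A$.

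The outer factors in (6) are at most $Ct$. Integrating and taking real parts gives a real polynomial $P$ of degree at most $m$ with

$$\max_A|f_{S+A}(x)-P(A)|\le CTt^3(CT\delta)^m\le\gamma/N.$$

The last inequality holds for some $m=m(a)$, because $T\delta=O(N^{-2/35})$.

**Conclusion of the proof.** Up to a constant, $\varphi(P)$ equals $\int\mathbf 1[P>\theta]\,d\varphi(\theta)$, and $d\varphi$ has mass at most one. By Kane's theorem, on a good window

$$\frac1T\sum_{i\le T}\mathbb E_A\big|D_i\varphi(f_{S+A}(x))\big|\le C_mT^{-1/2}(\log T)^{C_m}+\frac2N,$$

where $A$ is uniform. On a bad window the left side is at most one.

Averaged over the data, the left side equals $\mathbb E\beta_{n+1+J}$ with $J\sim\mathrm{Bin}(T-1,\frac12)$. Summing over $0\le n\le N-T$ gives total weight one to every $\beta_k$ with $T\le k\le N-T$. With (5),

$$\frac1N\sum_k\beta_k\le\frac{2T+2}N+C_m\frac{(\log T)^{C_m}}{\sqrt T}+\frac{CT^2\delta^{-3}\log^2(2t)}N .$$

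Up to logarithms, the last two terms are $N^{-1/14}$ and $N^{-4/35}$. □

## D PROOF OF THEOREM 4

Let $R=\sqrt N$. Draw $u$ with density $1/R$ on $|u|\le R/4$ and density $1/(3R)$ on $R/4<|u|\le R$. Set $s=e^u$ and $y=\operatorname{sign}u$. Use the kernel

$$k(s,s')=e^{-R}\,\frac{|s-1||s'-1|}{s+s'}.$$

It is positive semidefinite because $1/(s+s')=\int_0^\infty e^{-s\tau}e^{-s'\tau}d\tau$. Also $k(s,s)=2e^{-R}\sinh^2(u/2)\le1$. Define

$$B_S(s)=\prod_{i\in S}\frac{s-s_i}{s+s_i}=\prod_{i\in S}\tanh\frac{u-u_i}2 .$$

**Random labels.** The Cauchy determinant formula gives $(K^{-1})_{ii}^{-1}=k(s_i,s_i)B_{S\setminus i}(s_i)^2$, which is almost surely positive. Since the density is at most $1/R$,

$$\mathbb E_{u'}\big|\tanh\tfrac{u-u'}2\big|^{-1/2}\le1+C/R\quad\text{for every }u,\qquad\mathbb E\,k(s,s)^{-1/4}\le Ce^{R/4}.$$

Hence $\mathbb EM^{1/4}\le N\,\mathbb E(K^{-1})_{11}^{1/4}\le CNe^{R/4+CN/R}$. By Jensen's inequality, $L_N=O(\sqrt N)$.

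**The interpolant.** The rational function $(1-B_S(s)/B_S(1))/(s-1)$ vanishes at infinity. Its only poles are simple and lie at the points $-s_i$. It is therefore a combination of the functions $1/(s+s_i)$. Multiplying by $|s-1|$ gives a function in the span of the $k(\cdot,s_i)$ that takes the value $y_i$ at $s_i$. Thus

$$f_S(s)=y\Big(1-\frac{B_S(s)}{B_S(1)}\Big).\tag{7}$$

**Instability.** The function $\psi(\tau)=-\log|\tanh(\tau/2)|$ is nonnegative, integrable and square integrable. Let $I=\int\psi$. Fix a test point with $|u|\ge R/2$. Then

$$\log|B_S(s)/B_S(1)|=\sum_{i\in S}\big[\psi(u_i)-\psi(u-u_i)\big].$$

Each summand has variance $O(1/R)$, and mean at least $(1-\frac13-o(1))I/R$. For $n\ge N^{2/3}$, Chebyshev's inequality shows that $|B_S(s)/B_S(1)|\ge2$ for both $S=S_{n-1}$ and $S=S_n$, with probability $1-o(1)$.

On this event (7) has absolute value at least one, and its sign is that of $-yB_S(s)/B_S(1)$. The ratio changes sign whenever $u_n$ lies between $0$ and $u$, which has probability at least $1/4$. Finally, $\Pr[|u|\ge R/2]=1/3$. The total probability is at least $1/12-o(1)$. □

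## E PROOF OF THEOREM 5

We make the classifier count examples of one type and report the parity of the count on another type.

**The distribution.** Choose $Z=2^k\in[N,2N)$, and put $c_j=2^{k-j}$, $a=N^{-2}$ and $\omega=N^{-7}$. The shared weights are $p=(p_0,\dots,p_k,p_*)$, with Hilbert norm

$$\|p\|^2=a^2p_0^2+\omega\sum_{j=1}^k8^{-j}p_j^2+p_*^2 .$$

Labels are uniform signs. The signed feature $yx$ consists of a linear functional of $p$ and one private coordinate. Three types of example each have probability $1/3$. The parameter $\epsilon>0$ is chosen below.

- A *writer* has functional $a^2p_0$ and private coefficient $1$.
- A *reader* has functional $\epsilon\big(p_k-(2kZ+\frac12)p_*\big)$ and private coefficient $1$.
- A *gate* has private coefficient $\epsilon$. Its functional is chosen uniformly from $p_*$ and the $2k$ functionals

$$\frac{p_j-p_{j-1}}{2Z-c_j},\qquad\frac{p_j+p_{j-1}}{(4j-2)Z+c_j}\qquad(1\le j\le k).$$

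Write $s_j=p_j-2jZ$. All gate functionals are at least one exactly when

$$p_*\ge1,\qquad s_j\ge|s_{j-1}-c_j|\quad(1\le j\le k).\tag{8}$$

Suppose that the sample contains every gate functional, $m$ writers and $r$ readers.

**An ideal problem.** Let $\hat p$ minimize $J(p)=\|p\|^2+m(1-a^2p_0)_+^2$ subject to (8). Clearly $\hat p_*=1$.

All the other constraints are tight too. Otherwise, let $j$ be the largest index with slack. Decrease $p_j$ slightly, and increase every $p_l$ with $j<l\le k$ by the same amount. This preserves (8). Tightness beyond $j$ gives $s_l\le\max\{s_j,Z\}$. Since $p_j\ge2Z$, it follows that $p_l\le(l-j+\frac32)p_j$. As $\sum_{i\ge1}8^{-i}(i+\frac32)<1$, the move decreases $J$, a contradiction.

The terms of $J$ involving $p_0$ are $2a^2$-strongly convex, with minimizer $\bar p=m/(1+ma^2)$. Compare $\hat p$ with the point that has $p_0=\bar p$ and tight constraints. This gives $a^2(\hat p_0-\bar p)^2\le C\omega Z^2$, so $\hat p_0=m+O(N^{-1/2})$.

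The composition of the maps $s\mapsto|s-c_j|$ is $1$-Lipschitz. It sends the even integers of $[0,Z]$ to $1$ and the odd ones to $0$. Therefore

$$\hat p_k-(2kZ+\tfrac12)\hat p_*=\tfrac12(-1)^m+o(1).\tag{9}$$

**The actual problem.** Let $B$ denote a power of $N$ whose exponent is independent of $\epsilon$ and may increase from line to line. All the functionals above have norm at most $B$.

Extend $\hat p$ by private weights $(1-a^2\hat p_0)_+$ on writers, $1+\epsilon B$ on readers, and $0$ on gates. This is feasible for the maximum-margin problem. The optimal squared norm is thus at most $J(\hat p)+r+\epsilon B$, and in particular at most $B$.

Let $p$ be the shared part of the optimum. Its gate functionals are at least $1-\epsilon B$. The private weights are at least $1-\epsilon B$ on readers and at least $(1-a^2p_0)_+$ on writers. Hence $J(p)\le J(\hat p)+\epsilon B$.

A rescaling $p'=p/(1-\epsilon B)$ satisfies (8), and $J(p')\le J(\hat p)+\epsilon B$. Strong convexity now gives $\|p-\hat p\|\le\sqrt\epsilon B$. Choose $\epsilon$ to be a sufficiently small power of $1/N$. A fresh reader has zero weight on its private coordinate, so by (9) its signed prediction is within $\epsilon/4$ of $\epsilon(-1)^m/2$.

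Finally, divide all features by a power of $N$ to put them in the unit ball. This leaves predictions unchanged. The private coordinates ensure $M\le B/\epsilon^2$.

For $n\ge\sqrt N$, all $2k+1$ gate functionals appear in $S_{n-1}$ with probability $1-o(1)$. Independently, with probability $1/9$, example $n$ is a writer and the test point is a reader. Its prediction then changes sign. □
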